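# Ancestral Lines and the Long-Term Behavior of Genetic Algorithms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Holland's schema theorem describes a single generation of a genetic algorithm (GA). We prove a schema theorem for an entire run of a GA with uniform crossover. It allows arbitrary and changing fitness functions, strong selection, and populations of polynomial size. The frequency of a schema is bounded from below by a multiplicative-weights recursion along a random line of ancestors. It follows that one such line has only logarithmic regret, apart from the cost of mutation, against all genes simultaneously. The theorem holds whenever $K(1-r)<1$, where $K$ is the selection pressure and $r$ is the crossover rate. This threshold is sharp: when $K(1-r)>1$, a gene which is always beneficial can become extinct even in a population of size $2^{\Omega(\sqrt n)}$. As applications we obtain performance guarantees for submodular and concave objectives which may change in every generation.

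## 1. INTRODUCTION

A genetic algorithm maintains a population of strings and repeatedly subjects it to selection and mating. Holland [13] proposed an explanation of why this should work. A *schema* is a pattern which fixes the letters in a few positions. In his account the algorithm tests all short schemata at once, and divides its trials among them as a good gambler would among the arms of a bandit.

The formal support for this account is the schema theorem, which bounds the expected frequency of a schema in the next generation by means of the average fitness of its present carriers. But this average reflects everything else the carriers have in their strings. A good gene in bad company declines, and may disappear. The schema theorem therefore yields no statement about long-term performance (see [2, 9]). Exact schema equations [21] do not remove the difficulty, since they involve the same averages.

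Rabinovich and Wigderson [19] obtained long-term bounds for linear fitness functions. For general coefficients they had to insert logarithmically many matings before each selection step, in order to protect the good genes. Their paper raises two broader questions. How severe may selection be before mating fails to preserve the genes? And how much of the theory of infinite populations remains valid for populations of feasible size? We study both questions without assuming any structure in the fitness function. As in [19], mating is bitwise independent (uniform crossover).

Our approach is to look backward. Pick a random member of the last generation, then one of its parents at random, and so on. This gives a line of ancestors $X_0,X_1,\dots,X_T$. For a schema $H$, let $\rho_t$ be the factor by which the reproductive weight of $X_t$ would change if $H$ were written into it, *all its other letters being left alone*. This ratio measures the merit of $H$ itself.

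The result is simplest for a single bit, in an infinite population with positive weights and no mutation. If the initial population is uniform, the frequency of the bit at time $T$ is exactly

$$p_T(H)=\tfrac12\,\mathbf E\,[\rho_0\rho_1\cdots\rho_{T-1}].$$

The law of the line does not depend on $H$, so the same line serves for all genes.

Our main result, Theorem 3.6, proves a corresponding lower bound for all schemata in populations of polynomial size. Its only hypothesis on the strength of selection is

$$K(1-r)<1.$$

Here $K$ bounds an individual's reproductive weight relative to the average, and $r$ is the probability that a birth involves crossover. If every birth does, any constant $K$ is allowed. Since frequencies are at most 1, the products above must be small. For strings of length $n$ over a fixed alphabet, and mutation rate $\mu>0$, we deduce that with high probability

$$\sum_{t\in J}\ln\rho_t\le O\big(\log (nT/\mu)\big)+2\mu|J|$$

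for every gene and every time interval $J$ (Theorem 3.7). This is a rigorous form of Holland's thesis, with the line of ancestors as the gambler. Section 4 shows that the main theorem fails when $K(1-r)>1$. Section 5 derives guarantees relative to the globally optimal string.

Chastain, Livnat, Papadimitriou, and Vazirani [5] identified sexual evolution with multiplicative weights, assuming weak selection and an infinite population with independent positions. Meir and Parkes [15] removed the assumptions of weak selection and independence. Their population is still infinite, and their general regret bound, like the schema theorem, scores a gene by the average fitness of its carriers. For finite populations, the results of Rabani, Rabinovich, and Sinclair [18] concern mating without selection, while general approximation bounds such as [4] deteriorate exponentially with time. The level-based method of Corus, Dang, Eremeev, and Lehre [7] gives polynomial running times for many problems. When nothing is assumed about the quality of crossover offspring, it relies on the multiplication of copies and requires $K(1-r)>1$, the opposite regime to ours.

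Several ingredients come from population genetics. Averages over ancestral lines are an established tool for asexual populations [11, 14], and ancestral lines under recombination with one selected position are studied in [1]. Random walks on pedigrees and the related reproductive values appear in [3, 6]. The takeover by a clone used in Section 4 is the phenomenon described by Neher, Shraiman, and coauthors [16, 17]. Our recursion has the form of the fixed-share update of Herbster and Warmuth [10].

The proof never compares a finite run with the trajectory of the infinite system. It compares two quantities inside the same run, which obey the same linear recursion whatever the rest of the population does. The polynomials obtained have large degree, and we make no attempt to optimize them.

## 2. SOME DEFINITIONS

The set of *types* is $\mathcal N=\Sigma^n$, where $|\Sigma|=m\ge2$. A *schema* $H$ of *order* $b\ge1$ prescribes the letters in $b$ positions. We identify it with the set of types which match it, and write $x^H$ for the result of overwriting these positions of $x$. A *gene* is a schema of order 1. The fitness functions $f_0,f_1,\ldots:\mathcal N\to\mathbb R$ are arbitrary, but fixed before the run.

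Each of the generations $0,1,\dots,T$, where $T\geq1$, consists of $N$ individuals together with the record of their parents. Generation 0 has independent uniformly random types. A function on types is also regarded as a function on individuals. We write $\langle h\rangle_t$ for the average of $h$ over generation $t$, and $p_t(H)=\langle 1_H\rangle_t$.

*Selection* is specified by weights

$$w_t(x)=\psi_t(f_t(x)),\qquad \langle w_t\rangle_t=1,$$

where $\psi_t:\mathbb R\to[0,K]$ is nondecreasing and may depend in any way on generations $0,\dots,t$. The constant $K\ge1$ is the *selection pressure*. This covers proportional selection for positive fitness with $\max f_t/\min f_t\le K$, tournaments of size $K$, and linear ranking. It also covers *truncation selection*. There, fitness values above the $\lceil N/K\rceil$th largest in the generation get weight $K$, those below it get weight 0, and the boundary value gets the weight which makes the average 1.

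*Mating* produces the members of generation $t+1$ independently, as follows.

1. Parents $u,u'$ are drawn independently from generation $t$, each individual having probability equal to its weight divided by $N$.
2. With probability $r$, each letter of the child comes from $u$ or $u'$ according to an independent fair coin. Otherwise the child is a copy of $u$, and we reset $u'=u$.
3. Each letter independently *mutates* with probability $\mu\in[0,\frac12]$, that is, it is redrawn uniformly from $\Sigma$.

The *ancestral line* from generation $\tau$ is a sequence of individuals $V_\tau,\dots,V_0$. Here $V_\tau$ is uniform in generation $\tau$, and $V_t$ is the first or second parent of $V_{t+1}$ according to a fair coin. The type of $V_t$ is $X_t$. The symbols $\mathbf P_\tau,\mathbf E_\tau$ refer to this choice alone, the run being fixed. Given $V_t$, the law of the earlier ancestors does not depend on $\tau$, so we omit the subscript when conditioning on $V_t$.

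For a schema $H$ of order $b$, put

$$\rho_t(x)=\frac{w_t(x^H)}{w_t(x)},\qquad \kappa=2^{1-b}(1-\mu)^b,\qquad \nu=(\mu/m)^b.$$

If $w_t(x)=0$ we set $\rho_t(x)=0$; such individuals have no children. The factor $\kappa$ is the usual allowance for the disruption of a schema. Along a line, define

$$z_0=m^{-b},\qquad z_{t+1}=\kappa\rho_t(X_t)z_t+\nu. \tag{1}$$

The *regret* of the line against $H$ on an interval $J\subseteq\{0,\dots,T-1\}$ is

$$\operatorname{Reg}_H(J)=\sum_{t\in J}\ln\rho_t(X_t).$$

Under proportional selection, $\rho_t(x)$ is simply $f_t(x^H)/f_t(x)$.

We use Hoeffding's inequality [12] in the following form. The average of $k$ independent variables, each in an interval of length $a$, deviates from its mean by more than $\xi$ in a specified direction with probability at most $\exp(-2k\xi^2/a^2)$.

## 3. A SCHEMA THEOREM FOR THE ENTIRE RUN

### 3.1. Basic Facts about One Generation

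Fix a schema $H$ and generations $0,\dots,t$. Let $v$ be a child with parents $u,u'$, and let $E$ denote expectation over its birth.

Call a function $\varphi:\mathcal N\to[0,\infty)$ *blind* if it does not depend on the positions of $H$. For any $x\in\mathcal N$, let $P_t\varphi(x)$ be the expected value of $\varphi$ at a child whose first parent has type $x$, the second parent being drawn as usual. Define

$$S_t\varphi(x)=\kappa\,w_t(x^H)\,P_t\varphi(x).$$

If $\varphi$ is blind, then so are $P_t\varphi$ and $S_t\varphi$.

**Claim 3.1.** *For any function $h$ on generation $t$ and any blind $\varphi$,*

$$E\Big[\frac{h(u)+h(u')}2\,\varphi(v)\Big]=\langle h\,w_tP_t\varphi\rangle_t, \tag{2}$$

$$E[1_H(v)\varphi(v)]\ge\langle1_HS_t\varphi\rangle_t+\nu E\varphi(v). \tag{3}$$

*If $H$ is a gene, (3) is an equality.*

*Proof.* The joint law of the parents and the child's type is unchanged when the parents are exchanged. Thus the left side of (2) equals $E[h(u)\varphi(v)]$, which is the right side.

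For (3), condition on the parents, on whether crossover occurs, and on the child's letters outside the positions of $H$. This determines $\varphi(v)$. With probability $\nu$, all $b$ remaining letters mutate to the prescribed values. With probability $(1-\mu)^b$, none mutates. In a crossover, each parent supplies all $b$ letters with probability $2^{-b}$. Hence $v\in H$ with conditional probability at least

$$\nu+\kappa\,\frac{1_H(u)+1_H(u')}2.$$

The bound also holds for a copy, and in both cases it is exact when $b=1$. Now apply (2) with $h=1_H$, noting that $x^H=x$ on $H$. ∎

**Proposition 3.2.** *Let $y\ge0$ be a function on generation $t$, and suppose that*

$$y^+(v)\le\nu+\kappa\,\frac{\rho_t(u)y(u)+\rho_t(u')y(u')}2. \tag{4}$$

*Then for every blind $\varphi$,*

$$E[(1_H(v)-y^+(v))\varphi(v)]\ge\langle(1_H-y)S_t\varphi\rangle_t.$$

*Proof.* Apply (2) with $h=\rho_ty$. Since $\rho_t(x)w_t(x)\le w_t(x^H)$, we get

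$$E[y^+(v)\varphi(v)]\le\langle yS_t\varphi\rangle_t+\nu E\varphi(v).$$

Subtract this from (3). ∎

In the *infinite-population system*, each generation is replaced by the law of a single member together with its ancestry, and $\langle\cdot\rangle_t$ is expectation under that law.

**Corollary 3.3.** *In the infinite-population system, for all $K$ and $r$,*

$$p_\tau(H)\ge\mathbf E_\tau z_\tau.$$

*Equality holds if $H$ is a gene and all weights are positive.*

*Proof.* Put $y_t(v)=\mathbf E[z_t\mid V_t=v]$. Then $y_t$ and $y_{t+1}$ satisfy (4) with equality. For blind $\varphi$ we have $\langle(1_H-y_0)\varphi\rangle_0=0$. By Proposition 3.2 and induction, $\langle(1_H-y_t)\varphi\rangle_t\ge0$ for every $t$ and every blind $\varphi$. Take $\varphi=1$. Under the additional assumptions, every step is an equality. ∎

This proof uses the test functions $S_tS_{t+1}\cdots S_{\tau-1}1$. In a finite population they cause two problems: they may be exponentially large, and they depend on the future of the run. We shall truncate them, and choose them from a small family fixed in advance. The next subsection is needed to show that the line seldom meets the truncation.

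### 3.2. Small Sets of Ancestors

For the rest of Section 3, assume that $K(1-r)<1$. Fix an integer $q\ge2$ such that

$$\lambda:=K(1-r)+3K^22^{-q}<1,$$

and put $A=2/(1-\lambda^{1/q})$. The following lemma says that no selection rule of pressure $K$ can give a small set of individuals a large share in the ancestry of a later generation.

**Lemma 3.4.** *Let $\xi>0$. Let $h$ be a function from generation $t$ to $[0,1]$, determined by generations $0,\dots,t$. With probability at least $1-Te^{-2N\xi^2}$,*

$$\mathbf E_\tau h(V_t)\le A\big(\langle h\rangle_t^{1/q}+T\xi^{1/q}\big)\qquad\text{for all }t\le\tau\le T.$$

*Proof.* For $s\ge t$, let $h_s(v)=\mathbf E[h(V_t)\mid V_s=v]$. The value of $h_{s+1}$ at a child is the average of $h_s$ over its two parents. Define

$$\theta_t=0,\qquad \sigma_s=\big\langle(h_s-\theta_s)_+^q\big\rangle_s^{1/q},\qquad \theta_{s+1}=\theta_s+2\sigma_s.$$

We show that $\theta_s+A\sigma_s$ can hardly increase.

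Fix generations $0,\dots,s$, and put $g=(h_s-\theta_{s+1})_+$. Then $\langle g^q\rangle_s\le\sigma_s^q$. By Markov's inequality, $g$ is positive on at most a $2^{-q}$ fraction of the generation. A selected parent $u$ therefore satisfies

$$Eg(u)^q\le K\sigma_s^q,\qquad \Pr[g(u)>0]\le K2^{-q}. \tag{5}$$

For a child $v$, write $\alpha=g(u)$ and $\beta=g(u')$. By convexity,

$$(h_{s+1}(v)-\theta_{s+1})_+\le(\alpha+\beta)/2.$$

For a copy, the $q$th moment of the right side is at most $K\sigma_s^q$. For a crossover we use

$$\Big(\frac{\alpha+\beta}2\Big)^q\le2^{-q}(\alpha^q+\beta^q)+\tfrac12\big(\alpha^q1_{\beta>0}+\beta^q1_{\alpha>0}\big).$$

The first term suffices when $\alpha\beta=0$, and the second suffices otherwise. The parents in a crossover are independent, so by (5) the expectation is at most $(2K+K^2)2^{-q}\sigma_s^q$.

Thus $E\sigma_{s+1}^q\le\lambda\sigma_s^q$. Since $\sigma_{s+1}^q$ is an average of $N$ conditionally independent variables in $[0,1]$, we have $\sigma_{s+1}^q\le\lambda\sigma_s^q+\xi$ except with probability $e^{-2N\xi^2}$. In that case,

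$$\theta_{s+1}+A\sigma_{s+1}\le\theta_s+(2+A\lambda^{1/q})\sigma_s+A\xi^{1/q}=\theta_s+A\sigma_s+A\xi^{1/q}.$$

Sum over $s$, and use $\mathbf E_\tau h(V_t)=\langle h_\tau\rangle_\tau\le\theta_\tau+\sigma_\tau$ and $\sigma_t\le\langle h\rangle_t^{1/q}$. ∎

### 3.3. A Small Family of Test Functions

Fix $H$, $\tau\le T$, $L\ge2$, and $0<\xi<1$. A *test sequence* consists of blind functions $R_0,\dots,R_\tau$ with values in $[0,L]$ and with $R_\tau=1$. It *fits* a run if

$$\big|R_t(x)-\min\{L,S_tR_{t+1}(x)\}\big|\le\xi\qquad\text{for all }x\in\mathcal N,\ t<\tau. \tag{6}$$

**Lemma 3.5.** *There is a family $\mathcal R$ of test sequences, independent of the run, such that every run is fitted by a member of $\mathcal R$, and*

$$\ln|\mathcal R|=O\big(T\,(nKL\ln m/\xi)^2\big).$$

*Proof.* Given the run, we construct $R_t$ from $R_{t+1}$ by a standard sampling argument, and count the possible outcomes.

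A child whose first parent has type $x$ has type $x^G$. Here $G$ is a random, possibly empty, schema recording the letters supplied by the second parent or by mutation. Its law does not depend on $x$. Take the least integer $k>2K^2L^2\xi^{-2}\ln(2m^n)$. By Hoeffding's inequality and a union bound over $x$, there exist $G_1,\dots,G_k$ with

$$\Big|P_tR_{t+1}(x)-\frac1k\sum_jR_{t+1}(x^{G_j})\Big|\le\frac\xi{2K}\qquad\text{for all }x.$$

Let $w'$ be $w_t$ rounded down to a multiple of $\xi/(2L)$, and set

$$R_t(x)=\min\Big\{L,\ \kappa\,w'(x^H)\,\frac1k\sum_jR_{t+1}(x^{G_j})\Big\}.$$

This function is blind and satisfies (6).

There are $(m+1)^n$ choices for each $G_j$. The function $w'$ is determined by the sets $\{w_t\ge i\xi/(2L)\}$ for integers $1\le i\le2KL/\xi$. Since $\psi_t$ is nondecreasing, each is empty or an upper level set of $f_t$, which leaves at most $m^n+1$ choices. Hence, given $R_{t+1}$, at most $(m+1)^{n(k+2KL/\xi)}$ functions $R_t$ arise over all runs. Multiply over $t$. ∎

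### 3.4. Populations of Polynomial Size

A finite population cannot represent arbitrarily small frequencies, so the recursion (1) must be cut off. Given $0<\epsilon\le\frac12$, let $[z]=0$ for $z<\epsilon$, and $[z]=\min\{z,1/\epsilon\}$ otherwise. Note that $[z]\le z$. Define

$$\bar z_0=[m^{-b}],\qquad \bar z_{t+1}=[\kappa\rho_t(X_t)\bar z_t+\nu].$$

This agrees with (1) as long as $z_t$ stays between $\epsilon$ and $1/\epsilon$.

**Theorem 3.6.** *Suppose that $K(1-r)<1$. There is a constant $C=C(K,r)$ such that, if $N\ge(nmT/\epsilon)^C$, then with probability at least $1-\epsilon$,*

$$p_\tau(H)\ge\mathbf E_\tau\bar z_\tau-\epsilon$$

*for all schemata $H$ and all $\tau\le T$.*

*Proof.* Set

$$\xi=\Big(\frac{\epsilon^2}{4AT^2}\Big)^q,\qquad L=\frac4{\epsilon\xi}.$$

First fix $H$, $\tau$, and an arbitrary sequence $R$ in the family of Lemma 3.5. Let $D_t=\{x:R_t(x)>L/2\}$. Call a line *clear at $t$* if $X_s\notin D_s$ for all $s<t$. For $v$ in generation $t$, define

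$$y_t(v)=\mathbf E[\bar z_t\,1_{\text{clear at }t}\mid V_t=v],$$

$$h_t(v)=1_{D_t}(v)\,\mathbf P[\text{clear at }t,\ \bar z_t>0\mid V_t=v],$$

and put $\Delta_t=\langle(1_H-y_t)R_t\rangle_t$. Since $R$ is fixed, these quantities are determined by generations $0,\dots,t$. A positive $\bar z_t$ is at least $\epsilon$, so

$$h_t\le y_t1_{D_t}/\epsilon. \tag{7}$$

Inequality (4) holds with $y=y_t(1-1_{D_t})$ and $y^+=y_{t+1}$. Given the earlier generations, $\Delta_{t+1}$ is an average of $N$ independent variables in $[-L/\epsilon,L]$. Proposition 3.2 and Hoeffding's inequality give

$$\Delta_{t+1}\ge\big\langle\big(1_H-y_t(1-1_{D_t})\big)S_tR_{t+1}\big\rangle_t-\xi, \tag{8}$$

except with probability $\exp(-N\xi^2\epsilon^2/(2L^2))$. The expectation of $\Delta_0$ is nonnegative, because $R_0$ is blind and $y_0\le m^{-b}$. Thus $\Delta_0\ge-\xi$, with the same bound on the failure probability. We also require the conclusion of Lemma 3.4 for each $h_t$.

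Now take a union bound over $H$, $\tau$, $R$, and $t$. The logarithm of the number of choices is polynomial in $nmT/\epsilon$, as are $L$ and $1/\xi$. For large enough $C$, all the above statements hold simultaneously with probability at least $1-\epsilon$.

Consider such a run. Given $H$ and $\tau$, choose a sequence $R$ which fits it. By (6), $S_tR_{t+1}\ge R_t-\xi$ everywhere. Outside $D_t$ the minimum in (6) is less than $L$, so there we also have $S_tR_{t+1}\le R_t+\xi$. As $y_t\le1/\epsilon$, inequality (8) implies

$$\Delta_{t+1}\ge\Delta_t+\frac L2\langle y_t1_{D_t}\rangle_t-\frac{2\xi}\epsilon.$$

Summing, and using $\xi+2T\xi/\epsilon\le\epsilon/2$, we obtain

$$p_\tau(H)-\langle y_\tau\rangle_\tau=\Delta_\tau\ge\frac L2\sum_{t<\tau}\langle y_t1_{D_t}\rangle_t-\frac\epsilon2. \tag{9}$$

We use (9) twice. First, it gives $p_\tau(H)\ge\langle y_\tau\rangle_\tau-\epsilon/2$. Second, its left side is at most 1, so $\langle y_t1_{D_t}\rangle_t\le4/L$ for every $t<\tau$. By (7), $\langle h_t\rangle_t\le\xi$, and Lemma 3.4 gives

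$$\mathbf E_\tau h_t(V_t)\le2AT\xi^{1/q}=\frac{\epsilon^2}{2T}.$$

It remains to account for lines which are not clear at $\tau$. If $\nu\ge\epsilon$, then $\bar z_t$ never vanishes. If $\nu<\epsilon$, then once it vanishes it remains zero. In either case, $\bar z_\tau>0$ implies $\bar z_t>0$ for all $t\le\tau$. Classifying the lines by the first $t$ with $X_t\in D_t$, we find

$$\mathbf E_\tau\bar z_\tau-\langle y_\tau\rangle_\tau\le\frac1\epsilon\sum_{t<\tau}\mathbf E_\tau h_t(V_t)\le\frac\epsilon2.$$

Together with the first consequence of (9), this proves the theorem. ∎

### 3.5. The Regret of an Ancestral Line

Call a gene $H$ *harmless* if $f_t(x^H)\ge f_t(x)$ for all $x$ and $t$. Nothing is assumed about the other positions. In the next theorem, probabilities refer jointly to the run and to the line from generation $T$.

**Theorem 3.7.** *Suppose that $K(1-r)<1$. There is a constant $C=C(K,r)$ such that the following hold for $0<\delta\le\frac12$.*

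*(a) Let $\mu>0$, $b\ge1$, and $N\ge(nmT/(\mu\delta))^{Cb}$. With probability at least $1-\delta$, every schema $H$ of order $j\le b$ and every interval $J$ satisfy*

$$\operatorname{Reg}_H(J)\le Cb\ln\frac{nmT}{\mu\delta}+|J|\big((j-1)\ln2+2j\mu\big).$$

*(b) Let $\mu=0$ and $N\ge(nmT/\delta)^C$. With probability at least $1-\delta$, every harmless gene has frequency at least $(1-\delta)/m$ throughout the run, and the total regret against it is at most $C\ln(nmT/\delta)$.*

*Proof.* For (a), apply Theorem 3.6 with

$$\epsilon=\min\Big\{\Big(\frac\delta{6AT(nm)^b}\Big)^q,\ \Big(\frac\mu m\Big)^b\Big\}.$$

For (b), take $b=1$ and use only the first term. For every $H$ and $t$, also apply Lemma 3.4, with $\xi$ as in the last proof, to

$$h(v)=\mathbf P[\bar z_t=1/\epsilon\mid V_t=v].$$

For large enough $C$, all these conclusions hold except with probability $2\epsilon\le\delta/2$.

In such a run, $\langle h\rangle_t\le\epsilon\,\mathbf E_t\bar z_t\le\epsilon(1+\epsilon)\le2\epsilon$. Therefore

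$$\mathbf P_T[\bar z_t=1/\epsilon]\le3A\epsilon^{1/q}\le\frac\delta{2T(nm)^b}.$$

There are at most $(nm)^b$ schemata of order at most $b$, and $\bar z_0<1/\epsilon$. Thus, except with a further probability $\delta/2$, none of their recursions ever reaches $1/\epsilon$ on the line.

In case (a) we have $\nu\ge\epsilon$, so the lower cutoff is never used either. In case (b) the same is true, since $\kappa=1$, $\rho_t(X_t)\ge1$, and $\bar z_0=1/m\ge\epsilon$. Hence, for $J=\{s,\dots,s'-1\}$,

$$\frac1\epsilon>\bar z_{s'}\ge\epsilon\prod_{t\in J}\kappa\rho_t(X_t).$$

Take logarithms and use $-\ln(1-\mu)\le2\mu$ to get both regret bounds.

Finally, in case (b) every line has $\bar z_t\ge1/m$. Theorem 3.6 then gives $p_t(H)\ge1/m-\epsilon\ge(1-\delta)/m$. ∎

**Remark.** An online learner facing arbitrary payoffs must accept regret of order $\sqrt T$. There is no conflict with Theorem 3.7, because the line is known only in retrospect. The theorem says that a population of polynomial size keeps enough alternatives alive for a typical line to be right, in retrospect, about all $n$ positions together.

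## 4. SELECTION ABOVE THE THRESHOLD

Corollary 3.3 holds for all $K$ and $r$. We now show that for finite populations the hypothesis on $K(1-r)$ cannot be dropped. Throughout this section $m=2$, $\mu=0$, selection is by truncation, and

$$K(1-r)=1+2d,\qquad d>0.$$

Constants may depend on $K$ and $r$. We assume that $n$ is large and $n\le N\le2^{\sqrt n/2}$, and put $\ell=\lceil\log_{1+d}N\rceil+1$.

Types have length $n+1$ and are written $(a,s)$, with $a\in\{0,1\}$ and $s\in\{0,1\}^n$. Let $|s|$ be the number of ones in $s$. Fix $\gamma>0$ with $1-1/(4\gamma^2)>1/K$, and define

$$B=\{s:|s|\le n/2+\gamma\sqrt n\},\qquad U=\{s:|s|\ge n/2+(\gamma+1)\sqrt n\}.$$

By Chebyshev's inequality, the density of $B$ exceeds $1/K$ by a constant. By the central limit theorem, the density of $U$ is at least a constant $c_0>0$. For $Y\subseteq U$, let

$$f_Y(a,s)=a+2\cdot1_B(s)+4\cdot1_Y(s).$$

Changing $a$ from 0 to 1 always increases the fitness.

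**Lemma 4.1.** *Let $Y=\{s^*\}$ with $s^*\in U$, and condition on a specified member of generation 0 having type $(0,s^*)$. With probability at least a constant $c_1>0$, no other member of generation 0 has string $s^*$, and all members of generation $\ell$ have type $(0,s^*)$.*

*Proof.* Generation 0 has at least $N/K$ members with strings in $B$, except with probability $e^{-\Omega(N)}$. Whenever at least $N/K$ members have strings in $B\cup\{s^*\}$, all selected parents do. So do all children produced by copying, whose expected fraction is $1-r>1/K$. Thus, except with probability $\ell e^{-\Omega(N)}$, all parents in the first $\ell$ generations have strings in $B\cup\{s^*\}$.

While this holds, a first child of type $(1,s^*)$ must have a parent $(1,s)$ with $s\in B$. The strings $s$ and $s^*$ differ in at least $\sqrt n$ positions, all of which must come from the other parent. This has probability at most $2^{-\sqrt n}$ per birth. The probability of such a birth, or of a second occurrence of $s^*$ in generation 0, is at most $N\ell2^{-\sqrt n}+N2^{-n}=o(1)$.

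As long as $(1,s^*)$ is absent, $(0,s^*)$ is the fittest type present. Let $k_t$ be its count. If $k_t<N/K$, it has weight $K$, and $k_{t+1}$ dominates a binomial variable with mean $(1+2d)k_t$. By the Chernoff bound,

$$\Pr[k_{t+1}<(1+d)k_t]\le\exp\Big(-\frac{d^2k_t}{2+4d}\Big).$$

Hence $k_t\ge(1+d)^t$ until either $k_t\ge N/K$ or $(1,s^*)$ appears, with probability at least

$$\prod_{t\ge0}\Big(1-\exp\Big(-\frac{d^2(1+d)^t}{2+4d}\Big)\Big)>0.$$

Once $k_t\ge N/K$ with $(1,s^*)$ absent, all parents have type $(0,s^*)$, and so does every later individual. Subtracting the exceptional probabilities completes the proof. ∎

**Theorem 4.2.** *Under the assumptions of this section, there is a fixed $Y\subseteq U$ such that, with fitness $f_Y$ and a uniformly random initial generation, the gene $a=1$ is extinct by generation $\ell=O(\log N)$ with probability $\Omega(1/\log N)$. On an event of this probability, every line incurs regret $\ln K$ against that gene in each subsequent generation.*

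*Proof.* Include each element of $U$ in $Y$ independently with probability $\theta=1/(N(\ell+1))$. Drive the runs for all fitness functions by a common source of randomness, independent of $Y$. Two runs then coincide as long as their fitness functions agree on all types seen.

For a member $v$ of generation 0, let $\mathcal E_v$ be the event that

1. $v$ has type $(0,s^*)$ for some $s^*\in U$;
2. the run with fitness $f_{\{s^*\}}$ satisfies the conclusion of Lemma 4.1;
3. among the strings seen in generations $0,\dots,\ell$ of that run, exactly $s^*$ belongs to $Y$.

At most $1/\theta$ strings are seen, so

$$\Pr[\mathcal E_v]\ge\tfrac12c_0c_1\,\theta(1-\theta)^{1/\theta}\ge c_0c_1\theta/8.$$

On $\mathcal E_v$, the run with fitness $f_Y$ coincides with the run in item 2. Moreover, $v$ is the only initial individual with its string in $Y$, so the $N$ events are disjoint. Their union has probability $\Omega(N\theta)=\Omega(1/\log N)$, and some fixed $Y$ does at least as well.

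When everyone has type $(0,s^*)$, this type has weight 1, while $(1,s^*)$ has weight $K$. This gives the assertion about regret. ∎

Take $T=n$ and $\epsilon=\delta=1/n$. The failure probability in Theorem 4.2 is $\Omega(n^{-1/2})$, which is much larger than $1/n$. Thus Theorems 3.6 and 3.7(b) are false for every pair $K,r$ with $K(1-r)>1$, whatever the constant $C$.

## 5. OPTIMIZING NONLINEAR FUNCTIONS

Theorem 3.7 compares an ancestor with strings which differ from it in a few positions. To compare it with the optimum we use the smoothness argument of Roughgarden [20].

Let $g_t:\mathcal N\to[0,1]$ be objectives, and use proportional selection with $f_t=e^{g_t}$. Then we may take $K=e$ and any fixed $r>1-1/e$, and

$$\ln\rho_t(x)=g_t(x^H)-g_t(x).$$

Write $x^{i,a}$ for $x$ with its $i$th letter replaced by $a$. Call $g$ *$(\beta,\gamma)$-smooth* if for all $x,o\in\mathcal N$,

$$\sum_{i=1}^n\big(g(x^{i,o_i})-g(x)\big)\ge g(o)-\beta g(x)-\gamma.$$

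The following examples are standard. The first goes back to Vetta [22].

**Claim 5.1.** *(a) Identify $x$ with the set $\{(i,x_i)\}\subseteq\{1,\dots,n\}\times\Sigma$. If $g$ is the restriction of a nonnegative monotone submodular set function $F$, then $g$ is $(2,0)$-smooth.*

*(b) Let $g(x)=\Phi(\sum_i\phi_i(x_i))$, where $\Phi$ is a concave function on a Euclidean space with $\Lambda$-Lipschitz gradient, and $\|\phi_i(a)-\phi_i(a')\|\le\sigma$ for all $i,a,a'$. Then $g$ is $(1,\Lambda n\sigma^2/2)$-smooth.*

*Proof.* (a) Perform each replacement by removing $(i,x_i)$ and then adding $(i,o_i)$. By submodularity, the losses from the $n$ removals sum to at most $F(x)$. The gain from adding $(i,o_i)$ is at least $F(x\cup\{(i,o_i)\})-F(x)$. These gains sum to at least $F(x\cup o)-F(x)\ge F(o)-F(x)$.

(b) Put $y=\sum_i\phi_i(x_i)$ and $d_i=\phi_i(o_i)-\phi_i(x_i)$. The $i$th difference is at least $\nabla\Phi(y)\cdot d_i-\Lambda\sigma^2/2$. By concavity, $\nabla\Phi(y)\cdot\sum_id_i\ge g(o)-g(x)$. ∎

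**Theorem 5.2.** *Suppose that every $g_t$ is $(\beta,\gamma)$-smooth. Let $0<\eta,\delta\le\frac12$, $\mu=\eta/(4n)$, and $N\ge(nmT/(\eta\delta))^C$, for a suitable $C=C(r)$. With probability at least $1-\delta$, the line from generation $T$ satisfies*

$$\frac\beta{|J|}\sum_{t\in J}g_t(X_t)\ge\max_{o\in\mathcal N}\frac1{|J|}\sum_{t\in J}g_t(o)-\gamma-\eta$$

*on every interval $J$ of length at least $(Cn/\eta)\ln(nmT/(\eta\delta))$.*

*Proof.* Add the bounds of Theorem 3.7(a) for the $n$ genes of $o$, divide by $|J|$, and apply smoothness. The mutation terms contribute $2n\mu=\eta/2$. The logarithmic terms contribute at most $\eta/2$. ∎

Thus the ancestors attain half the value of the best fixed string for changing submodular objectives, up to $\eta$. For changing concave objectives with $\Lambda=O(1)$ and $\sigma=O(1/n)$, they attain its full value up to $\eta+O(1/n)$. Lemma 3.4 turns such statements into statements about the population.

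**Corollary 5.3.** *Let $g_t=g$ be fixed and as in Claim 5.1(a). Take $T=\lceil C'(n/\eta)\ln(nm/(\eta\delta))\rceil$ for a suitable constant $C'$, and $\mu,N$ as in Theorem 5.2 with $C$ sufficiently large. With probability at least $1-\delta$, in some generation at least a fraction $(\eta/(8A))^q$ of the individuals satisfy $g\ge\frac12\max g-\eta$.*

*Proof.* Let $Z$ be the set of such types. We may assume $\frac12\max g\ge\eta$, since otherwise $Z=\mathcal N$. Apply Theorem 5.2 with $\delta/4$. By Markov's inequality, with probability at least $1-\delta/2$ the run is such that

$$\mathbf P_T\Big[\frac1T\sum_{t<T}g(X_t)\ge\frac{\max g-\eta}2\Big]\ge\frac12.$$

Since $g\le1$, each line in this event spends at least an $\eta/2$ fraction of its time in $Z$. Hence $\mathbf P_T[X_t\in Z]\ge\eta/4$ for some $t$.

Apply Lemma 3.4 to $1_Z$ in every generation, with $\xi=(\eta/(8AT))^q$. The total failure probability is at most $\delta/2$. For the above $t$ we obtain $A\,p_t(Z)^{1/q}\ge\eta/8$. ∎

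The ratio $\frac12$ is also achieved by the greedy algorithm, and guarantees for submodular functions are known for elitist algorithms based on mutation [8]. Here it is obtained by a GA which never retains its best solution and may apply crossover at every birth.

## 6. CONCLUSION

For a general fitness function, a GA may have no visibly improving quantity such as the average fitness. Its ancestral lines nevertheless obey a simple law. The law always holds in an infinite population. In populations of polynomial size it holds when no individual can expect to replace itself by copying alone, that is, when $K(1-r)<1$. It can fail as soon as $K(1-r)>1$.

Several questions remain. We have not treated the critical case $K(1-r)=1$, and the counterexample of Section 4 uses no mutation. The population sizes required by our proof are probably far larger than necessary. Finally, Claim 3.1 uses the independent inheritance of positions, and we do not know what replaces Theorem 3.6 for one-point crossover.
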